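# Range-Only Circumnavigation on Heterogeneous Orbits: Safe Formation Convergence and a Sharp Width Threshold Under Explicit Speed and Clearance Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of unicycle robots, each sensing a stationary target by range alone, must reach an evenly spaced formation on orbits of different radii without colliding or leaving an annulus. The existing guarantee assumes that a safety filter stays feasible and eventually stops intervening, and it gives formation convergence only locally, on a reduced manifold. This paper gives a distributed controller for which feasibility, termination of the interventions, and convergence are all proved. The hypotheses are explicit inequalities. The speed and turn-rate limits must permit rigid rotation about the target. The team must fit in single file on the inner boundary, or on a circle more than one safety distance inside the outer boundary, and must start outside that circle with room for an initial turn. The robots know their labels, share a clock, and measure exactly. If the annulus is wider than the safety distance, any $N\ge3$ such robots, in any cyclic order, reach their orbits in finite time and their formation exponentially. If it is narrower, the controller succeeds from two cyclic orders, and no controller succeeds from any other. We also settle the full-transient question for the earlier controller. Under its original hypotheses the relative bearings always converge, but the limit can be a wrong formation.

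## I. Introduction

### A. Motivation and Background

Robots that circle a common target often need different standoff distances. They must reach these distances and spread out in angle while keeping clear of the target, a geofence, and each other. This is difficult when the robots cannot stop, have bounded inputs, and receive no bearing to the target.

Singh, Singh, Tiwari, Briñón-Arranz, and Fujisawa [1] formulated this problem. They filter a backstepping law through a higher-order control-barrier-function quadratic program (HOCBF-QP). Their main result [1, Thm. 4] has three limitations:

- Safety rests on the assumption that the QP is feasible at all times.
- Radial convergence rests on the assumption that its constraints eventually become inactive.
- Formation convergence is shown only locally on a reduced manifold, and the full transient is left open.

The first two assumptions concern the unknown future trajectory. They also conceal a geometric issue: robots that start in the wrong cyclic order must pass one another inside the annulus.

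### B. Related Work

Range-only circumnavigation by one robot is studied in [2], and with confinement to an annulus in [3]. For teams, prescribed orderings [4] and heterogeneous radii [5] have been stabilized without collision guarantees. Collision-free encirclement is proved in [6], [7] for a common orbit, with no prescribed order to restore. The overtaking rule of [8] keeps a circulating swarm safe but prescribes no formation. Backup trajectories give infinite-horizon safety for general dynamics [9], although deadlock can occur. We know of no result that guarantees both safety and convergence, from arbitrary cyclic orders, under the constraints of [1].

Several of our ingredients are known. The balancing law is the midpoint rule of [6], [10], and spreading in angle before moving radially appears in [6]. Resolving conflicts in a fixed rotational sense is the idea of roundabout policies [11]. The obstruction to passing in a narrow channel is familiar for discs in a strip [12]. One proof chooses a cut as in the cycle lemma [13], and another adapts the convergence argument for perturbed analytic gradient flows [14], [15].

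### C. Main Contributions

- **A filter with boundedly many interventions.** We give a local safety filter that is always defined. While the robots move toward fixed radii at which the team fits in single file, the number of steps in which it intervenes has an explicit bound (Lemma 5).

- **Formation convergence with a sharp threshold.** Under the speed, single-file, and initial-clearance inequalities of Assumptions 1 and 2, the controller solves the problem of [1] whenever any controller can, leaving aside the case where the width equals the safety distance (Theorem 1). Convergence is exponential, with explicit constants. These assumptions replace those of [1] and are not implied by them. The controller also needs labels and a shared clock. It does not need the neighbours' velocities or inputs, or the initial direction of circulation, all of which [1] uses.

- **The full transient of the HOCBF-QP design.** Under exactly the hypotheses of [1, Thm. 4(iii)], the relative bearings converge to a single critical configuration of the formation potential. For five robots and suitable parameters, that configuration is wrong for an open set of initial bearings (Theorem 2).

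## II. Preliminaries

### A. Notation

We write $\langle x\rangle$ for the representative of an angle $x$ in $(-\pi,\pi]$, and $\operatorname{sat}_c$ for projection onto $[-c,c]$. The matrix $R(x)$ rotates the plane by $x$, and $J\triangleq R(\pi/2)$. Points with polar coordinates $(r,\theta)$ and $(r',\theta')$ satisfy

$$\|p-p'\|^2=(r-r')^2+4rr'\sin^2\frac{\theta-\theta'}2. \tag{1}$$

### B. The Gradient Inequality

The following standard form of Łojasiewicz's inequality is used only in Section VI.

**Lemma 1** ([14]). *Let $\Phi$ be real analytic on a torus and let $\Phi_\infty\in\mathbb R$. There are $\nu\in[\frac12,1)$ and $C,\eta>0$ such that $|\Phi-\Phi_\infty|^\nu\le C\|\nabla\Phi\|$ wherever $|\Phi-\Phi_\infty|\le\eta$.*

## III. System Model and Problem Formulation

### A. Unicycle Kinematics

The model is that of [1]. The target is at the origin, and robots $i=1,\dots,N$, with $N\ge3$, obey

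$$\dot p_i=u_ih_i,\qquad h_i=[\cos\varphi_i,\ \sin\varphi_i]^\top,\qquad \dot\varphi_i=\omega_i,\qquad \dot u_i=a_i .$$

A motion is *admissible* if $a_i\in[a_{\min},a_{\max}]$, $|\omega_i|\le\omega_{\max}$, and $u_i\in[u_{\min},u_{\max}]$ at all times. Here $a_{\min}<0<a_{\max}$ and $u_{\min}>0$. Put $\bar a\triangleq\min(-a_{\min},a_{\max})$.

Let $(r_i,\theta_i)$ be the polar coordinates of $p_i$. Let $\chi_i\triangleq\langle\varphi_i-\theta_i-\pi/2\rangle$ be the heading error from the counterclockwise tangent. Then

$$\dot r_i=-u_i\sin\chi_i,\qquad \dot\theta_i=\frac{u_i\cos\chi_i}{r_i},\qquad \dot\chi_i=\omega_i-\dot\theta_i. \tag{2}$$

### B. Formation Geometry and Safety

The assigned radii satisfy $0<r_{\min}<d_1<\dots<d_N<r_{\max}$. The desired formation has $r_i=d_i$ and $\theta_{i+1}-\theta_i=2\pi/N$, and it rotates at a rate $\omega_0>0$. Labels are read modulo $N$. Let $\ell^\star_{ij}$ be the distance between robots $i$ and $j$ in this formation.

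We abbreviate the safety distance $d_{\rm safe}$ to $D$ and write $w\triangleq r_{\max}-r_{\min}$ for the width of the annulus. As in [1], we require

$$\ell_{\min}\triangleq\min_{i\ne j}\ell^\star_{ij}>D. \tag{3}$$

Different orbits may be arbitrarily close. A configuration is *ring-ordered* if its bearings are distinct and occur in the cyclic order $1,\dots,N$, either counterclockwise or clockwise.

### C. Sensing and Information

Robot $i$ measures $r_i$, $u_i$, and $\varphi_i$. It also measures $z_{ij}\triangleq p_i-p_j$ for its ring neighbours $j=i\pm1$, and for every robot within a sensing radius $R_s>D$. Measurements are exact, as in [1]. Each robot knows its label, its assigned radius, and common design constants, and the robots share a clock. The controller sends no messages.

### D. Problem Statement

**Problem 1** ([1]). Generate an admissible motion such that

- **(P1)** $r_i\to d_i$ and $\|z_{i,i+1}\|\to\ell^\star_{i,i+1}$ for every $i$;
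- **(P2)** $r_{\min}\le r_i(t)\le r_{\max}$ for all $i$ and $t\ge0$;
- **(P3)** $\|z_{ij}(t)\|\ge D$ for all $i\ne j$ and $t\ge0$.

**Assumption 1** (Room and Speed Range). There is a radius $r_b\ge r_{\min}$ such that

(a) $2r_b\sin(\pi/N)>D$, and either $r_b=r_{\min}$ or $r_b<r_{\max}-D$;

(b) $u_{\min}<\omega_0r_\ell$, $\ \omega_0r_{\max}<u_{\max}$, and $\omega_0<\omega_{\max}$, where $r_\ell\triangleq\min(r_b,d_1)$.

*Remark 1.* Part (a) can always be met when $r_{\max}\ge d_N+D$. Write $d_i=d_N\sin\xi_i$ with $0<\xi_1<\dots<\xi_N=\pi/2$. Some $i<N$ has $\xi_{i+1}-\xi_i\le2\pi/N$. If $\bar\xi$ is the mean of these two angles, then

$$d_{i+1}-d_i\le2d_N\cos\bar\xi\,\sin(\pi/N),\qquad d_id_{i+1}\le d_N^2\sin^2\bar\xi .$$

By (1) and (3), $D<\ell^\star_{i,i+1}\le2d_N\sin(\pi/N)$. Hence any $r_b$ slightly below $d_N$ satisfies (a).

Fix a localization time $\tau\in(0,\pi/\omega_{\max}]$.

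**Assumption 2** (Initial Clearance). Each $u_i(0)$ lies in $[u_{\min},u_{\max}]$. There are numbers $\rho_i\ge r_b$ with $u_i(0)<\omega_{\max}\rho_i$ such that

$$\rho_i+b_i<r_i(0)<r_{\max}-b_i,\qquad \|z_{ij}(0)\|\ge D+c_i+c_j\quad(i\ne j),$$

where

$$\begin{aligned}
\bar\chi_i&\triangleq|\chi_i(0)|+2\omega_{\max}\tau, &\tau_i&\triangleq\tau+\frac{\bar\chi_i}{\omega_{\max}-u_i(0)/\rho_i},\\
b_i&\triangleq u_i(0)\bar\chi_i\tau_i, &v_i&\triangleq|u_i(0)-\omega_0r_i(0)|+\omega_0b_i,\\
c_i&\triangleq b_i+v_i\tau_i+\frac{v_i^2}{2\bar a}.
\end{aligned}$$

*Remark 2.* Assumption 2 does not involve the cyclic order. Consider any positions with radii in $(r_b,r_{\max})$ and pairwise distances above $D$.

- If $\chi_i(0)=0$ and $u_i(0)=\omega_0r_i(0)$, the assumption holds for small $\tau$, with $\rho_i$ slightly below $r_i(0)$.
- For arbitrary headings and admissible speeds, it holds once $\omega_{\max}$ and $\bar a$ are large enough, with $\tau=1/\omega_{\max}$ and $\rho_i=r_b$.

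Some clearance is necessary. A robot heading radially outward advances at least $u_{\min}/\omega_{\max}$ in that direction by time $\pi/(2\omega_{\max})$, whatever its inputs.

## IV. Control Design

The robots cannot stop, but they can rest in the frame that rotates at rate $\omega_0$. Put

$$q_i\triangleq R(-\omega_0t)p_i,\qquad \vartheta_i\triangleq\theta_i-\omega_0t .$$

Each robot first locates the target and comes to rest in this frame. The team then moves in synchronous steps, which a nominal schedule proposes and the filter of Section V may override. We assume $w\ne D$ throughout Sections IV and V.

### A. Design Constants

For $\varepsilon>0$ set

$$\bar D\triangleq D+4\varepsilon,\qquad \sigma\triangleq\varepsilon/r_{\max},\qquad \beta\triangleq2\pi/N-\sigma .$$

Choose $\varepsilon$ so small that $\beta>0$ and

$$\bar D+\varepsilon\le\min(R_s,\ell_{\min}),\qquad \bar D\le2r_b\sin(\beta/2), \tag{4}$$

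and, if $w>D$, also $r_b+\bar D\le r_{\max}$. This is possible by (3) and Assumption 1(a). By (4), $\beta\ge\bar D/r_b>4\sigma$, and so $\sigma<2\pi/15$.

Fix an outer lane $r_{\rm out}\in[d_N,r_{\max}]$. If $w>D$, choose it so that the inner lane $r_{\rm in}\triangleq r_{\rm out}-\bar D$ is at least $r_b$. If $w<D$, Assumption 1(a) forces $r_b=r_{\min}$, and no inner lane is used.

Finally, Assumption 1(b) allows a step duration $T_s$ so large that

$$\begin{aligned}
3\varepsilon/T_s&\le\min\bigl(\omega_0r_\ell-u_{\min},\ u_{\max}-\omega_0r_{\max}\bigr),\\
3\omega_0\varepsilon/T_s+15\varepsilon/T_s^2&\le\min\bigl(\bar a,\ u_{\min}(\omega_{\max}-\omega_0)\bigr).
\end{aligned} \tag{5}$$

### B. Range-Only Localization and Entry

On $[0,\tau]$, robot $i$ applies $(a_i,\omega_i)=(0,\omega_{\max})$. It computes its displacement $o_i(t)\triangleq\int_0^tu_ih_i\,ds$, which satisfies

$$2\,o_i(t)^\top p_i(0)=r_i(t)^2-r_i(0)^2-\|o_i(t)\|^2 .$$

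Its positions at times $0$, $\tau/2$, and $\tau$ are distinct points of a circle. Hence $o_i(\tau/2)$ and $o_i(\tau)$ are linearly independent, and the two corresponding equations determine $p_i(0)$. From time $\tau$ on, the robot knows $p_i=p_i(0)+o_i$. It therefore also knows $\chi_i$ and the position of every robot it senses.

The robot then completes its *entry manoeuvre*:

1. It applies $(a_i,\omega_i)=(0,-\omega_{\max}\operatorname{sign}\chi_i)$ until $\chi_i=0$.
2. It applies $\omega_i=u_i/r_i$ and $a_i=\bar a\operatorname{sign}(\omega_0r_i-u_i)$ until $u_i=\omega_0r_i$.
3. It applies $(0,\omega_0)$ until the time

$$T_0\triangleq\tau+\frac{2\pi}{\omega_{\max}}+\frac{u_{\max}-u_{\min}}{\bar a}.$$

**Lemma 2** (Safe Entry). *Under Assumptions 1 and 2, the motion on $[0,T_0]$ is admissible and satisfies (P3) and $r_b<r_i<r_{\max}$. Moreover, $\dot q_i(T_0)=0$ for all $i$.*

*Proof.* During localization and item 1 the speed is $u_i(0)$. As long as $r_i\ge\rho_i$, (2) gives $|\dot\theta_i|\le u_i(0)/\rho_i<\omega_{\max}$. Thus $|\chi_i|$ grows at rate at most $2\omega_{\max}$ on $[0,\tau]$, and then falls at rate at least $\omega_{\max}-u_i(0)/\rho_i$. So $|\chi_i|\le\bar\chi_i$, item 1 ends by time $\tau_i$, and $|r_i-r_i(0)|\le b_i$. By Assumption 2, $r_i$ reaches neither $\rho_i$ nor $r_{\max}$, so these bounds hold until item 1 ends.

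In item 1 the robot travels on a circle of diameter less than $2\rho_i$, while $r_i>\rho_i$. It cannot visit two opposite bearings, so $\theta_i$ changes by less than $\pi$. Since $|\chi_i(\tau)|\le\pi$, item 1 lasts at most $2\pi/\omega_{\max}$.

In item 2, $\chi_i=0$ and $r_i$ is constant. The speed moves monotonically to $\omega_0r_i\in(u_{\min},u_{\max})$, and $0<\omega_i\le\max(u_i(0)/\rho_i,\omega_0)<\omega_{\max}$. This item ends by $T_0$, and afterwards $\dot q_i=0$.

Finally,

$$\|\dot q_i\|=\|u_ih_i-\omega_0Jp_i\|\le u_i|\chi_i|+|u_i-\omega_0r_i| .$$

The path of $q_i$ has length at most $b_i+v_i\tau_i$ before item 2, and at most $v_i^2/(2\bar a)$ during it. Its total length is at most $c_i$, which gives (P3). ∎

### C. Steps in the Rotating Frame

At each time $t_k\triangleq T_0+kT_s$, robot $i$ selects increments with $|\Delta r_i|\le\varepsilon$ and $|\Delta\vartheta_i|\le\sigma$. On $[t_k,t_{k+1}]$ it follows the path

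$$(r_i,\vartheta_i)(t)=(r_i,\vartheta_i)(t_k)+(\Delta r_i,\Delta\vartheta_i)\,\psi\Bigl(\frac{t-t_k}{T_s}\Bigr),\qquad \psi(x)\triangleq3x^2-2x^3 .$$

The inputs are $a_i=h_i^\top\ddot p_i$ and $\omega_i=(Jh_i)^\top\ddot p_i/u_i$, with $\ddot p_i$ computed from this path. Since $\psi'(0)=\psi'(1)=0$, consecutive steps join with continuous velocity.

**Lemma 3** (Admissibility of Steps). *Every step whose initial and final radii lie in $[r_\ell,r_{\max}]$ is admissible. During the step, $q_i$ moves by at most $2\varepsilon$.*

*Proof.* The path length is at most $\varepsilon+r_{\max}\sigma=2\varepsilon$. Since $|\psi'|\le3/2$ and $|\psi''|\le6$, we have $\|\dot q_i\|\le3\varepsilon/T_s$ and

$$\|\ddot q_i\|\le|\ddot r_i|+r_i|\ddot\vartheta_i|+2|\dot r_i\dot\vartheta_i|+r_i\dot\vartheta_i^2\le\Bigl(12+\frac{27}4\sigma\Bigr)\frac{\varepsilon}{T_s^2}\le\frac{15\varepsilon}{T_s^2}.$$

Differentiating $p_i=R(\omega_0t)q_i$ once and twice gives

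$$|u_i-\omega_0r_i|\le\|\dot q_i\|,\qquad a_ih_i+u_i(\omega_i-\omega_0)Jh_i=R(\omega_0t)(\omega_0J\dot q_i+\ddot q_i).$$

The first line of (5) now gives the speed bounds. The second gives $|a_i|\le\bar a$ and $|\omega_i-\omega_0|\le\omega_{\max}-\omega_0$. ∎

### D. Nominal Schedule

A *radial stage* with goals $\hat r_i$ consists of

$$K\triangleq\lceil w/\varepsilon\rceil+\lfloor\pi(N-1)/\sigma\rfloor+1$$

steps with nominal increments $(\operatorname{sat}_\varepsilon(\hat r_i-r_i),\,0)$.

Let $g_i^+\in[0,2\pi)$ be the smaller of the counterclockwise angles from robot $i$ to its two ring neighbours. Let $g_i^-$ be the smaller of the two clockwise angles. The *balancing law* is

$$\Delta\vartheta_i=\kappa\,(g_i^+-g_i^-),\qquad \kappa\triangleq\frac{\sigma}{2\pi}, \tag{6}$$

and it satisfies $|\Delta\vartheta_i|\le\sigma$. Set

$$\mu\triangleq1-4\kappa\sin^2\frac\pi N,\qquad M\triangleq\Bigl\lceil\frac{\ln(2\pi\sqrt N/\sigma)}{1-\mu}\Bigr\rceil .$$

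The schedule has four parts. Nominal increments that are not mentioned are zero.

**S1 (gathering).** Run a radial stage with all goals equal to $r_{\rm out}$.

**S2 (reordering, only if $w>D$).** For $m=2,\dots,N-1$ in turn:

- (a) Run a radial stage with goal $r_{\rm in}$ for robot $m$ and $r_{\rm out}$ for the others.
- (b) For $\lceil\pi/\sigma\rceil$ steps, robot $m$ uses $\Delta\vartheta_m=\operatorname{sat}_\sigma\langle\theta_{m-1}+\sigma-\theta_m\rangle$.
- (c) Run a radial stage with all goals equal to $r_{\rm out}$.

**S3 (balancing).** Apply (6) for $M$ steps.

**S4 (descent).** Apply (6) forever. In step $n=1,2,\dots$ of this part, also use

$$\Delta r_i=\operatorname{sat}_\varepsilon\bigl(\min(r_{\rm out},d_i+\delta_n)-r_i\bigr),\qquad \delta_n\triangleq\max(w-n\varepsilon,0).$$

## V. Safety and Stability Analysis

We first define the filter and prove that it is safe. We then bound its interventions, which shows that each part of the schedule finishes on time. Assumptions 1 and 2 are in force throughout this section.

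### A. Safety Filter

Write $\theta_{ij}\triangleq\langle\theta_j-\theta_i\rangle$. At a time $t_k$, robots $i\ne j$ are *in conflict* if

$$\|z_{ij}\|<\bar D,\qquad\text{or}\qquad |r_i-r_j|<\bar D\ \text{ and }\ |\theta_{ij}|\le\sigma. \tag{7}$$

Robot $j$ is *ahead of* $i$ if $\theta_{ij}>0$, or if $\theta_{ij}=0$ and $r_j<r_i$. The applied increments are

$$(\Delta r_i,\Delta\vartheta_i)=\begin{cases}\text{nominal},&\text{if $i$ is in no conflict},\\ (0,0),&\text{if $i$ is in conflict with a robot ahead of it},\\ (0,\sigma),&\text{otherwise}.\end{cases} \tag{8}$$

In the last case we say that robot $i$ *advances*.

A pair in conflict has $\|z_{ij}\|<\bar D+\varepsilon\le R_s$, so each robot can evaluate (8). By (1), (4), and $\sigma<\beta$,

$$\text{a pair in conflict with }r_i,r_j\ge r_b\text{ has }|\theta_{ij}|<\beta. \tag{9}$$

In such a pair, at distinct positions, exactly one robot is ahead of the other.

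**Lemma 4** (Safety of a Step). *Suppose that all distances are at least $D$ at time $t_k$, and that all radii are at most $r_{\max}$ during the step. Suppose also that at $t_k$ either all radii are at least $r_b$ or there is no conflict. Then all distances are at least $D$ on $[t_k,t_{k+1}]$.*

*Proof.* A pair not in conflict starts at distance at least $D+4\varepsilon$, and each member moves by at most $2\varepsilon$ in the rotating frame.

In a pair in conflict, the robot behind stays at rest. The robot ahead keeps its radius and gains an angle of $0$ or $\sigma$. Their angular separation is nondecreasing and stays below $\beta+\sigma<\pi$. By (1), their distance is nondecreasing. ∎

Every radius either stays fixed or moves toward its current goal without overshoot. In S1–S3 all goals lie in $[r_b,r_{\max}]$. By Lemmas 2–4 and induction, the motion through the end of S3 is therefore admissible and safe, with all radii in $[r_b,r_{\max}]$.

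### B. A Bound on the Number of Interventions

An advancing robot can create a new conflict further ahead, so interventions might seem able to travel around the target forever. The next lemma excludes this by finding a ray of the rotating frame that no robot crosses during the stage.

**Lemma 5** (Finite Intervention). *In each radial stage, at most $\pi(N-1)/\sigma$ steps begin with a conflict. At the end of the stage, every robot is at its goal radius and there is no conflict.*

*Proof.* List the angles $\vartheta_i$ at the start of the stage as a nondecreasing sequence $(y_l)_{l\in\mathbb Z}$ with $y_{l+N}=y_l+2\pi$. The sequence $y_l-2\pi l/N$ is periodic. Shift the indices so that it is largest at $l=1$, and measure angles from this $y_1$. Then

$$0\le y_l\le\frac{2\pi(l-1)}N,\qquad l=1,\dots,N. \tag{10}$$

Follow these $N$ angles as real numbers. At each step, rank the robots by increasing angle, breaking ties by decreasing radius, and let $y_l$ denote the angle of rank $l$. We claim that (10) persists.

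Suppose (10) holds at the start of a step. All angles lie in $[0,2\pi-2\pi/N]$, and $\beta<2\pi/N$. By (9), for a pair in conflict, $\theta_{ij}$ equals the ordinary difference of the two angles. In every conflict, the robot ahead therefore has the higher rank.

If the robot of rank $l$ advances, it is in conflict with a robot of lower rank. Then $l\ge2$ and $y_l<y_{l-1}+\beta$. Its new angle is less than

$$\frac{2\pi(l-2)}N+\beta+\sigma=\frac{2\pi(l-1)}N .$$

Robots that do not advance keep their angles. So, for each $l$, the robots of former ranks $1,\dots,l$ all end the step at angles at most $2\pi(l-1)/N$. No angle decreases. Hence (10) holds after re-ranking.

By (10), the sum of the angles stays in $[0,\pi(N-1)]$. Whenever there is a conflict, the highest-ranked robot involved in any conflict advances, and the sum grows by at least $\sigma$. This proves the first assertion.

At least $\lceil w/\varepsilon\rceil+1$ of the $K$ steps are thus free of conflicts. No step increases $|r_i-\hat r_i|$, and each conflict-free step reduces it by $\varepsilon$ or to zero. After $\lceil w/\varepsilon\rceil$ such steps, all robots are at their goals. In the next conflict-free step nothing moves in the rotating frame, and that configuration persists to the end of the stage. ∎

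### C. Reordering

**Lemma 6.** *If $w>D$, then at the end of S2 all robots are on the outer lane, free of conflicts, and in the counterclockwise order $1,\dots,N$.*

*Proof.* We begin with an observation. Consider a step of a radial stage, and a set of robots with distinct bearings whose radii differ pairwise by less than $\bar D$. Let $i,j$ belong to this set. If the counterclockwise angle from $i$ to $j$ is at most $\sigma$, then $i$ stays at rest by (7) and (8). Otherwise that angle exceeds $\sigma$ and decreases by at most $\sigma$. In both cases it stays positive. So the step keeps the bearings in this set distinct and preserves their cyclic order.

We now show by induction that round $m$ starts with all robots on the outer lane, with no conflict, and with robots $1,\dots,m-1$ consecutive in counterclockwise order. For $m=2$ this is Lemma 5 applied to S1.

In part (a), the robots other than $m$ stay on the outer lane, so the observation shows that their cyclic order is preserved. By Lemma 5, part (a) ends with $r_m=r_{\rm in}$ and no conflict.

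In part (b), $r_m$ differs from every other radius by exactly $\bar D$. Robot $m$ is therefore in no conflict, and the others remain at rest. Robot $m$ ends at the bearing $\theta_{m-1}+\sigma$. The other robots share a radius and have no conflict, so their bearings are pairwise more than $\sigma$ apart. Hence all bearings are now distinct, and $m$ is the immediate counterclockwise successor of $m-1$.

The first step of part (c) is conflict-free. It changes no $\vartheta_i$ and moves robot $m$ outward. From then on all radii differ by less than $\bar D$, and the observation applies to the whole team. With Lemma 5, this completes the induction step.

After round $N-1$, robots $1,\dots,N-1$ are consecutive, and robot $N$ occupies the remaining place. ∎

### D. Balancing and Descent

**Lemma 7.** *Suppose that S3 starts from a ring-ordered, conflict-free configuration on the outer lane. Then no conflict ever occurs again, and the cyclic order is preserved. After $n\ge0$ steps of S4, the radii are $r_i=\min(r_{\rm out},d_i+\delta_n)$. From that time on, the angular gaps $g_1,\dots,g_N$ between consecutive robots satisfy*

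$$\sum_{l=1}^N\Bigl|g_l-\frac{2\pi}N\Bigr|\le\sigma\mu^n. \tag{11}$$

*Proof.* In a ring-ordered configuration, the ring neighbours of a robot are also its angular neighbours. A conflict-free step of (6) therefore maps

$$g_l\ \mapsto\ (1-2\kappa)g_l+\kappa(g_{l-1}+g_{l+1}). \tag{12}$$

Since $\kappa<1/4$, this is a convex combination. The smallest gap does not decrease, and the order is preserved. For robots on a common circle, absence of conflicts is a lower bound on the smallest gap. Hence S3 is conflict-free.

The map (12) is symmetric and circulant, with eigenvalues $1-4\kappa\sin^2(\pi l/N)$. On vectors of zero sum its Euclidean norm is $\mu$. The initial deviation from equal gaps has Euclidean norm at most $2\pi$. After $M+n$ conflict-free steps, the left side of (11) is thus at most

$$2\pi\sqrt N\mu^{M+n}\le\sigma\mu^n .$$

Within a step, the gap vector is a convex combination of its two end values, so the bound also holds between sampling times.

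It remains to exclude conflicts in S4. Suppose its first $n\ge0$ steps were conflict-free. The formula for the radii holds at $n=0$ because $d_i+w>r_{\max}$. It holds after $n$ steps because the goals change by at most $\varepsilon$ per step. By (11), every pair has

$$|\theta_{ij}|\ge2\pi/N-\sigma=\beta>\sigma .$$

This excludes the second alternative in (7). By (9), it also excludes any conflict when $r_i,r_j\ge r_b$.

Now let $r_i<r_b$. Then $r_b>r_{\min}$, so $w>D$ and $r_{\rm out}\ge r_b+\bar D$. There are two cases.

- If $r_j=r_{\rm out}$, then $\|z_{ij}\|\ge r_j-r_i>\bar D$.
- Otherwise $r_i=d_i+\delta_n$ and $r_j=d_j+\delta_n$. With exactly equal gaps, (1) would give a distance of at least $\ell^\star_{ij}$. By (11), the actual angle between the two robots differs from that case by at most $\sigma$. Hence $\|z_{ij}\|\ge\ell_{\min}-\varepsilon\ge\bar D$.

So step $n+1$ is conflict-free too. ∎

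### E. Main Result

Define

$$T_f\triangleq T_0+T_s\Bigl[(2N-3)K+(N-2)\lceil\pi/\sigma\rceil+M+\lceil w/\varepsilon\rceil\Bigr].$$

**Theorem 1** (Safety, Convergence, and the Width Threshold). *Let $N\ge3$ and $w\ne D$, and let Assumptions 1 and 2 hold in the model of Section III. Apply the controller of Section IV with the filter (8).*

*(i) The closed-loop motion exists for all $t\ge0$, is admissible, and satisfies (P2) and (P3).*

*(ii) Suppose that $w>D$, or that the initial configuration is ring-ordered. Then the filter intervenes in at most $(2N-3)\pi(N-1)/\sigma$ steps, all before $T_f$. For all $t\ge T_f$ and all $i\ne j$,*

$$r_i(t)=d_i,\qquad \bigl|\,\|z_{ij}(t)\|-\ell^\star_{ij}\bigr|\le\varepsilon\,\mu^{\lfloor(t-T_f)/T_s\rfloor}. \tag{13}$$

*In particular, (P1) holds. If $w>D$, the limit also has the prescribed orientation: $\theta_{i,i+1}\to2\pi/N$.*

*(iii) If $w<D$ and the initial configuration is not ring-ordered, then no continuous motion satisfies (P1)–(P3).*

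*Under these hypotheses, the controller therefore solves Problem 1 whenever any controller does, including a centralized one with full state information.*

*Proof.* (ii) If $w>D$, Lemma 6 supplies the hypothesis of Lemma 7.

If $w<D$, two robots in the annulus with equal bearings would be closer than $D$. The cyclic order is therefore constant along every motion that satisfies (P2) and (P3). A ring-ordered team remains so through entry and S1, and Lemma 5 again supplies the hypothesis of Lemma 7.

Conflicts occur only in radial stages. There are at most $2N-3$ of these, so Lemma 5 gives the bound on interventions. By time $T_f$, at least $\lceil w/\varepsilon\rceil$ steps of S4 have elapsed, so $\delta_n=0$ and $r_i=d_i$. An angular error $x$ changes a distance by at most $r_{\max}|x|$. Thus (11) gives (13). The orientation follows from Lemmas 6 and 7.

(i) Admissibility and safety through S3 were established after Lemma 4. In S4 all goals lie in $[r_\ell,r_{\max}]$, so (P2) holds and Lemma 3 applies. If $w>D$, S4 has no conflicts. If $w<D$, all radii are at least $r_b=r_{\min}$. In both cases Lemma 4 gives (P3).

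(iii) Suppose that a continuous motion satisfies (P1)–(P3), and take a limit point of its configurations as $t\to\infty$. At this point $r_i=d_i$, and (1) gives $\theta_{i,i+1}=\pm2\pi/N$ for every $i$.

The limit point satisfies (P2) and (P3), so its bearings are distinct. If $\theta_{i-1,i}$ and $\theta_{i,i+1}$ had opposite signs, robots $i-1$ and $i+1$ would share a bearing. All signs therefore agree, and the limit point is ring-ordered. So are all nearby configurations. Since the cyclic order is constant, the initial configuration was ring-ordered. ∎

## VI. Comparison with the HOCBF-QP Design

### A. The Full Transient

The nominal turn-rate of [1] is

$$\omega_i^{\rm nom}=\omega_0-\kappa_wh_i^\top\sum_{j=i\pm1}z_{ij}\bigl(\|z_{ij}\|^2-(\ell^\star_{ij})^2\bigr),\qquad \kappa_w>0. \tag{14}$$

Its formation potential can be written as

$$\Phi(\theta)=\sum_{i=1}^Nf_i(\theta_{i+1}-\theta_i),\qquad f_i(x)\triangleq2d_i^2d_{i+1}^2\Bigl(\cos\frac{2\pi}N-\cos x\Bigr)^2 .$$

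Put $k_i\triangleq\kappa_w/(2d_i)$. When all robots are on their orbits and $\cos\chi_i=\pm1$, the right side of (14) equals $\omega_0\mp k_i\partial_i\Phi$.

We use the following conclusions of [1, Thms. 3 and 4]. Under the hypotheses of [1, Thm. 4(iii)], which include eventual inactivity of the QP constraints, the motion is admissible and safe, and $\omega_i=\omega_i^{\rm nom}$ for large $t$. Moreover, the three backstepping errors decay exponentially. In our notation these are

$$\begin{aligned}
e_{d,i}&=r_i-d_i,\qquad \tilde e_{x,i}=r_i(\kappa_1e_{d,i}-\sin\chi_i),\\
\tilde u_i&=u_i-r_i\omega_i^{\rm nom}\cos\chi_i+O(|e_{d,i}|+|\tilde e_{x,i}|),
\end{aligned}$$

where $\kappa_1>0$ is a gain. Hence, for some $\lambda>0$,

$$|r_i-d_i|+|\sin\chi_i|+|u_i-r_i\omega_i\cos\chi_i|=O(e^{-\lambda t}). \tag{15}$$

Folded critical points of $\Phi$ are mentioned in [1]. Part (b) below shows that folded configurations can trap the actual closed loop.

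**Theorem 2.** *(a) Under the hypotheses of [1, Thm. 4(iii)], every robot eventually circulates counterclockwise, and $\vartheta(t)=(\theta_i(t)-\omega_0t)_{i=1}^N$ converges to a critical point of $\Phi$.*

*(b) For $N=5$ there are parameters, and a nonempty open set of initial bearings with suitable initial radii and velocities, for which all those hypotheses hold and (P1) fails.*

*Proof.* (a) By (15) and continuity, $\cos\chi_i$ converges exponentially to some $s_i\in\{\pm1\}$. Then (2), (14), and (15) give

$$\dot\theta_i=\omega_0-s_ik_i\,\partial_i\Phi(\theta)+O(e^{-\lambda t}). \tag{16}$$

The speed bound also gives $s_i\dot\theta_i\ge u_{\min}/(2r_{\max})$ for large $t$.

*Direction of circulation.* If $s_i=-1$, then (16) forces $\partial_i\Phi<0$ for large $t$. Since $\sum_i\partial_i\Phi=0$, not all signs are negative. Suppose some are, and let $I$ be a maximal run of ring-consecutive robots with $s_i=-1$. The contributions of edges inside $I$ cancel. Thus, for large $t$,

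$$0>\sum_{i\in I}\partial_i\Phi=f_A'(x_A)+f_B'(x_B),$$

where $A$ and $B$ are the two edges leaving $I$. Each of $x_A,x_B$ has the form $\theta_i-\theta_j$ with $s_i=-1$ and $s_j=1$, so both tend to $-\infty$.

Name the edges so that $\max|f_A'|\ge\max|f_B'|$. Since $f_A'$ is odd and periodic, $f_A'(x_A)=\max|f_A'|$ at arbitrarily late times. At those times the sum is nonnegative, a contradiction. Hence all $s_i=1$.

*Convergence.* Since $\Phi$ is invariant under common rotations, (16) becomes

$$\dot\vartheta_i=-k_i\partial_i\Phi(\vartheta)+O(e^{-\lambda t}).$$

Put $G\triangleq\|\nabla\Phi(\vartheta)\|+e^{-\lambda t}$. By Young's inequality, there are $C_1,C_2>0$ such that $E\triangleq\Phi(\vartheta)+C_1e^{-2\lambda t}$ satisfies $\dot E\le-C_2G^2$ for large $t$. So $E$ decreases strictly to a limit $\Phi_\infty$, and $\Phi(\vartheta)\to\Phi_\infty$.

Lemma 1 and $\nu\ge\frac12$ give $(E-\Phi_\infty)^\nu\le C_3G$ for some $C_3>0$ and all large $t$. Consequently,

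$$-\frac{d}{dt}(E-\Phi_\infty)^{1-\nu}\ge\frac{(1-\nu)C_2}{C_3}\,G .$$

Thus $G$ is integrable. Since $\|\dot\vartheta\|=O(G)$, the vector $\vartheta$ converges. Integrability of $\|\nabla\Phi(\vartheta)\|$ makes its limit a critical point.

(b) Put $x_i\triangleq\theta_{i+1}-\theta_i$ for $\theta\in\mathbb R^5$, so that $\sum_ix_i=0$. First take all $d_i=1$. At

$$x=\Bigl(\frac\pi3,\frac\pi3,\frac\pi3,-\frac\pi2,-\frac\pi2\Bigr)$$

we have $\Phi<0.61$. If some $x_i$ is a multiple of $\pi$, then $\Phi\ge2(1-\cos\frac{2\pi}5)^2>0.95$. The bounds $0.61$ and $0.95$ persist for distinct radii sufficiently close to $1$, which we now fix. The open set

$$U\triangleq\{\theta:\ \Phi<0.7,\ \ x_1,x_2,x_3\in(0,\pi),\ \ x_4,x_5\in(-\pi,0)\}$$

is nonempty. It is forward invariant under $\dot\theta_i=\omega_0-k_i\partial_i\Phi$, because $\Phi$ is nonincreasing along this flow.

A zero of $\Phi$ in the closure of $U$ would have three differences equal to $2\pi/5$ and two equal to $-2\pi/5$. This contradicts $\sum_ix_i=0$. The closure is compact modulo common rotations, so $\inf_U\Phi>0$.

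Start with $\theta\in U$, $r_i=d_i$, $\chi_i=0$, and $u_i=d_i\omega_i^{\rm nom}$. The backstepping errors vanish. The differentiator of [1], initialized with zero range rate, is exact from time zero. Under the nominal law the errors remain zero, so $\theta$ follows the flow above and (P1) fails.

It remains to choose parameters for which the hypotheses of [1] hold along these motions.

1. Take $0<r_{\min}<d_1$, $r_{\max}>d_5$, and $D<\min_{i\le4}(d_{i+1}-d_i)$. Every position barrier of [1] is then bounded below by a positive constant.
2. Take $\kappa_w$ so small that $|\omega_i^{\rm nom}-\omega_0|\le\omega_0/2$. Choose speed and input limits that contain the bounded nominal values with a margin.
3. Take $\kappa_1$ small and the other two backstepping gains large, as [1] requires. The motions do not depend on these gains.
4. Set all barrier gains equal to $\gamma$. Each position constraint contains $\gamma^2$ times its barrier, while its other terms, including the tightening, are $O(\gamma)$. Each speed constraint compares a bounded acceleration with $\gamma$ times a positive margin.

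For large $\gamma$, the nominal inputs satisfy every QP constraint strictly at all times, and the initialization conditions of [1] hold. The QP is then always feasible and never active. ∎

### B. A Worked Example

We check our hypotheses on the four-robot data of [1, Sec. VI]:

- $r_{\min}=0.5$, $r_{\max}=1.7$, $D=0.25$, and $R_s=1.5$;
- $d=(0.65,0.85,1.05,1.25)$ and $\omega_0=0.5$;
- $[u_{\min},u_{\max}]=[0.05,1.5]$, $\bar a=1$, and $\omega_{\max}=3$.

Assumption 1 holds with $r_b=r_{\min}$. For this annulus and these limits, it holds for every $3\le N\le12$.

The initial state in [1] has $u_i(0)=0.775$, $r_i(0)\in[0.85,1.42]$, $|\chi_i(0)|<0.43$, and bearings at least $1.2$ apart. With $\tau=0.005$ and $\rho_i=0.5$, we obtain

$$\bar\chi_i\le0.46,\quad \tau_i\le0.33,\quad b_i\le0.12,\quad v_i\le0.41,\quad c_i\le0.34 .$$

By (1), all initial distances are at least $1.7\sin0.6>0.95$, which exceeds $D+0.68$. Thus Assumption 2 holds. Since $w=1.2>D$, Theorem 1 gives safe convergence from this state, and from all $24$ assignments of its four initial conditions to the robots.

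One may take $\varepsilon=0.1$, $r_{\rm out}=1.25$, and $T_s=4.2$ s, which gives $T_f<5400$ s. The schedule reserves worst-case time for every stage, so it is much slower than the transients simulated in [1].

## VII. Conclusion

Under explicit speed, single-file, and initial-clearance conditions, labelled robots with a shared clock can reach a heterogeneous circumnavigation formation safely with range-only sensing of the target. They can do so from every cyclic order if the annulus is wider than the safety distance, and from exactly two cyclic orders if it is narrower. The key step is a bound on the number of filter interventions. For the HOCBF-QP design, the original hypotheses imply convergence of the relative bearings over the full transient, but they do not imply the desired formation. Measurement noise, asynchronous clocks, faster schedules, and teams that start inside the single-file radius are not covered here.
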